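# An Exact Likelihood for Empirical Bayes Tuning of the LASSO

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical Bayes method of Yuan and Lin (2005) chooses the LASSO tuning parameter and the error variance by a criterion, CML, that replaces an intractable marginal likelihood but is not itself a likelihood. We show that a true likelihood can be read off the LASSO path. It has a closed form, integrates to one for every design matrix, and is log-concave in its natural parameters. Under orthogonal design the family contains the marginal likelihood of Yuan and Lin exactly, while CML fits a fixed fraction of pure noise when $p$ is proportional to $n$.

For normal errors of unknown variance, and for any design and mean, we prove an oracle inequality with leading constant one for the maximum likelihood choice. The choice is made on a prespecified grid, among models of dimension at most $n/4$, and the loss is a logarithmic transform of the prediction error. The bound does not involve $p$. Its complexity term for a fit with $k$ variables is about $k$ times the logarithm of the signal to noise ratio.

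**Key Words:** Empirical Bayes; LASSO; Marginal likelihood; Oracle inequality; Unknown variance.

## 1 Introduction

Let a response vector $Y$ of length $n$ be regressed on $p$ fixed predictors $X=(x_1,\dots,x_p)$ in the normal model

$$Y=\mu+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I), \tag{1.1}$$

with $\mu$ and $\sigma^2$ unknown. Usually $\mu=X\beta$ for a sparse $\beta$, but we assume a linear mean only in Section 4. The number of predictors may be arbitrarily large. The LASSO (Tibshirani, 1996) is

$$\hat\beta_\lambda\in\arg\min_\beta\Big(\|Y-X\beta\|^2+\lambda\sum|\beta_i|\Big). \tag{1.2}$$

We write $\hat\gamma_\lambda$ for the selected model and $h_\lambda$ for the minimum in (1.2).

Yuan and Lin (2005) derived the LASSO as an approximation to model selection under a hierarchical prior. An empirical Bayes analysis would estimate $\lambda$ and $\sigma^2$ from the marginal likelihood, which is a sum over $2^p$ models. Adapting an idea of George and Foster (2000), they used instead an approximate density of $Y$ under the selected model, and arrived at

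$$\mathrm{CML}(\lambda)=(n+|\hat\gamma_\lambda|)\Big[\ln\frac{h_\lambda}{n+|\hat\gamma_\lambda|}+1\Big]+\ln\det(X_{\hat\gamma_\lambda}'X_{\hat\gamma_\lambda})-2|\hat\gamma_\lambda|\ln\frac{\sqrt{2\pi}\,\lambda}{4}. \tag{1.3}$$

This criterion is cheap and needs no preliminary variance estimate. As they point out, however, it is neither a likelihood nor a conditional likelihood. We ask whether there is a true likelihood for $\lambda$ and $\sigma^2$ that can be computed from the LASSO output alone, and whether maximizing it works for every design.

The likelihoods used so far are hard to evaluate. The marginal likelihood factorizes under orthogonal design (Johnstone and Silverman, 2004), but otherwise one resorts to Monte Carlo (Park and Casella, 2008) or to bounds on a normalizing constant (Miyaguchi and Yamanishi, 2018).

Other tuning methods have their own limitations. Unbiased risk estimation (Zou, Hastie and Tibshirani, 2007; Bellec and Zhang, 2021) takes $\sigma^2$ as given. The square-root and scaled LASSO (Belloni, Chernozhukov and Wang, 2011; Sun and Zhang, 2012) estimate $\sigma$ but fix the ratio $\lambda/\sigma$ beforehand. Chatterjee and Jafarov (2015) bound the error of a cross-validated LASSO in terms of $\sum|\beta_i|$.

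The best general comparison with the optimal $\lambda$ that we know of for unknown variance is that of LinSelect (Giraud, Huet and Verzelen, 2012; Baraud, Giraud and Huet, 2014). It comes within a constant factor of the smallest value of $\|X\hat\beta_\lambda-\mu\|^2+\sigma^2|\hat\gamma_\lambda|\ln p$, among models whose size is at most of order $n/\ln p$.

In this paper we construct an exact likelihood. In its simplest form it is

$$f(y)=\frac{\omega^{k_\lambda(y)}}{(2\pi\sigma^2)^{n/2}}\exp\Big(-\frac{\|y-(1-\omega)X\hat\beta_\lambda(y)\|^2}{2\sigma^2}\Big),\qquad 0<\omega\le1, \tag{1.4}$$

where $k_\lambda$ is the dimension of the selected model. This is a probability density in $y$ for every $X$, $\lambda$, $\omega$ and $\sigma$. Averaging fits along the path gives a larger family, which under orthogonal design contains the full sum over $2^p$ models.

For the maximum likelihood choice on a prespecified grid, we improve the LinSelect comparison in three ways. The leading constant is one, models of dimension up to $n/4$ are allowed, and $\ln p$ is replaced by the logarithm of a signal to noise ratio. Our loss is equivalent to the squared prediction error when that error is $o(n\sigma^2)$. For extremely strong signals, our complexity term can be the larger of the two.

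The construction has several precedents. For linear smoothers it is essentially the generalized maximum likelihood of Wahba (1985) and the loss rank of Hutter and Tran (2010). Nonlinear changes of a Gaussian variable were studied by Ramer (1974), and gradients of convex functions are used as density models by Huang, Chen, Tsirigotis and Courville (2021). Our contribution is to build such a model from the LASSO path, relate it to the hierarchical Bayes model, and establish its accuracy for all designs.

Section 2 defines the likelihood and Section 3 explains how to maximize it. Section 4 compares it with the marginal likelihood and with CML under orthogonal design. Section 5 gives the oracle inequality, and Section 6 is a summary. Proofs are in the appendices.

## 2 Likelihood Formulation

A density for $Y$ can be built from three ingredients:

- (i) a bijection that turns the response into a vector of errors;
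- (ii) a distribution for these errors;
- (iii) the Jacobian of the bijection.

We take the errors to be normal and obtain the bijection from LASSO residuals.

For a response $y$, write $\hat\mu_\lambda(y)=X\hat\beta_\lambda(y)$ and $r_\lambda(y)=y-\hat\mu_\lambda(y)$. We use two facts from Tibshirani and Taylor (2012), both valid for every $X$. First, $r_\lambda(y)$ is the Euclidean projection of $y$ onto

$$K_\lambda=\{v: |x_j'v|\le\lambda/2,\ j=1,\dots,p\}.$$

Hence

$$\{\hat\mu_\lambda(y)-\hat\mu_\lambda(\tilde y)\}'\{r_\lambda(y)-r_\lambda(\tilde y)\}\ge0, \tag{2.1}$$

and both maps are 1-Lipschitz. Second, for each $\lambda$ and almost every $y$, the selected columns span the same space for all solutions of (1.2). Near such a $y$ the fit is affine, and its derivative is the orthogonal projection $P_\lambda(y)$ onto that space.

Let $k_\lambda(y)$ be the rank of $P_\lambda(y)$. It equals $|\hat\gamma_\lambda|$ when the selected columns are linearly independent. We include the endpoints $\lambda=0$, which gives least squares, and $\lambda=\infty$, which gives $\hat\mu_\infty=0$ and $P_\infty=0$.

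**Definition 2.1** *A weight is a probability measure $\nu$ on $[0,\infty]$. It is called proper if $\int\lambda\,\nu(d\lambda)=\infty$. Its fit and its hat matrix are*

$$\hat\mu_\nu(y)=\int\hat\mu_\lambda(y)\,\nu(d\lambda),\qquad H_\nu(y)=\int P_\lambda(y)\,\nu(d\lambda).$$

Any weight that puts positive mass on $\lambda=\infty$ is proper.

**Theorem 2.1** *For every design $X$, every proper weight $\nu$ and every $\sigma>0$, the map $y\mapsto y-\hat\mu_\nu(y)$ is a bijection of $\mathbb R^n$, and*

$$f_{\nu,\sigma}(y)=\frac{\det\{I-H_\nu(y)\}}{(2\pi\sigma^2)^{n/2}}\exp\Big(-\frac{\|y-\hat\mu_\nu(y)\|^2}{2\sigma^2}\Big) \tag{2.2}$$

*is a probability density.*

To see what this likelihood estimates under (1.1), define

$$R(\nu)=\frac{\|\hat\mu_\nu-\mu\|^2}{\sigma^2}+\mathrm{pen}(\nu),\qquad \mathrm{pen}(\nu)=-2\ln\det(I-H_\nu)-2\,\mathrm{tr}H_\nu. \tag{2.3}$$

Here and below the argument $Y$ is omitted. The eigenvalues of $H_\nu$ lie in $[0,1]$, so $\mathrm{pen}(\nu)\ge\mathrm{tr}H_\nu^2$. The identity $E\,\epsilon'(\hat\mu_\nu-\mu)=\sigma^2E\,\mathrm{tr}H_\nu$ of Stein (1981) gives

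$$2\,\mathrm{KL}\big(N_n(\mu,\sigma^2I)\,\|\,f_{\nu,\sigma}\big)=E\,R(\nu).$$

This is the calculation behind the transportation inequality of Talagrand (1996). It shows that a member of the family can be close to the true distribution only if its fit is close to $\mu$.

## 3 Likelihood Analysis

Maximizing (2.2) over $\sigma$ gives $\{2\pi eV(\nu)\}^{-n/2}$, where

$$V(\nu)=\frac{\|Y-\hat\mu_\nu\|^2/n}{\det(I-H_\nu)^{2/n}}. \tag{3.1}$$

Maximum likelihood therefore amounts to minimizing $V$. The criterion has the form of GCV, with the arithmetic mean of the eigenvalues of $I-H_\nu$ replaced by their geometric mean. We set $V=R=\infty$ when the determinant vanishes.

The model size must be restricted. If $X$ has rank $n$, then (1.4) with $\lambda=0$ is the $N_n(0,\sigma^2\omega^{-2}I)$ density, so signal and noise cannot be separated. We fix a grid $\Lambda\subset(0,\infty)$ of $N$ points and consider two classes of weights, both with $\mathrm{rank}\,H_\nu\le n/4$.

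### 3.1 A Single Fit

The weight $(1-\omega)\delta_\lambda+\omega\delta_\infty$ gives (1.4). Since $r_\lambda'\hat\mu_\lambda=\lambda\sum|\hat\beta_{\lambda,i}|/2$, the squared norm in the exponent is

$$\|y-X\hat\beta_\lambda\|^2+\omega\lambda\sum|\hat\beta_{\lambda,i}|+\omega^2\|X\hat\beta_\lambda\|^2.$$

As in the posterior approximation of Yuan and Lin, there is a residual sum of squares, an $L_1$ term, and one constant factor for each selected variable.

To simulate from (1.4), run the LASSO on pure noise and multiply the fitted part by $1/\omega$, leaving the residual alone. This does not change the selected model. The implicit prior probability of a model is thus the probability that the LASSO selects it from noise. These probabilities reflect the number of predictors and their correlations, yet they never have to be computed. In particular, duplicating a predictor leaves the likelihood unchanged.

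Let $\mathcal C_{\rm one}$ consist of $\delta_\infty$ and all such weights with $\lambda\in\Lambda$, $k_\lambda\le n/4$ and $0<\omega\le1$. For $k_\lambda\ge1$, differentiation shows that the best $\omega$ is the smaller of 1 and the positive root of

$$(n-k_\lambda)\|\hat\mu_\lambda\|^2\omega^2+(n-2k_\lambda)\,r_\lambda'\hat\mu_\lambda\,\omega-k_\lambda\|r_\lambda\|^2=0.$$

Once the path has been computed, for example by LARS (Efron, Hastie, Johnstone and Tibshirani, 2004), one quadratic equation per grid point remains.

### 3.2 Averages along the Path

For a weight on $\Lambda\cup\{\infty\}$, put $\theta_\lambda=\nu_\lambda/\sigma$. Then

$$\ln f_{\nu,\sigma}(Y)=\ln\det\Big\{\sum_\lambda\theta_\lambda(I-P_\lambda)\Big\}-\frac12\Big\|\sum_\lambda\theta_\lambda r_\lambda\Big\|^2-\frac n2\ln2\pi,$$

which is concave in $\theta\ge0$. The weights and the scale are therefore found together by one convex program.

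Let $\Lambda_0$ be the set of $\lambda\in\Lambda$ such that the predictors selected at grid points $\ge\lambda$ together span at most $n/4$ dimensions. Let $\mathcal C_{\rm path}$ be the class of all weights on $\Lambda_0\cup\{\infty\}$. Weights with no mass at $\infty$ are included as limits of proper ones.

## 4 Connection between the Likelihood and the Bayesian Framework

In the hierarchical model of Yuan and Lin, $\mu=X\beta$ and

$$P(\gamma)\propto q^{|\gamma|}(1-q)^{p-|\gamma|}\sqrt{\det(X_\gamma'X_\gamma)}. \tag{4.1}$$

Given the model $\gamma$, its coefficients are independent with density $\tau\exp(-\tau|\beta_i|)/2$, and the other coefficients are zero. Under orthogonal design, the resulting marginal likelihood belongs to our family.

**Theorem 4.1** *Suppose that $X'X=(n-1)I_p$. For every $0<q<1$, $\tau>0$ and $\sigma>0$, there is a proper weight $\nu$ such that the marginal density of $Y$ in this hierarchical model equals $f_{\nu,\sigma}$ almost everywhere.*

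The weight in the theorem is spread over the whole path. The main step is to show that the marginal distribution of each standardized least squares coefficient is heavier tailed than the normal in the sense of van Zwet (1964).

The approximate density behind CML, by contrast, is

$$(2\pi\sigma^2)^{-(n-|\hat\gamma_\lambda|)/2}\Big(\frac{\lambda}{4\sigma^2}\Big)^{|\hat\gamma_\lambda|}\det(X_{\hat\gamma_\lambda}'X_{\hat\gamma_\lambda})^{-1/2}\exp\Big(-\frac{h_\lambda}{2\sigma^2}\Big).$$

Under orthogonal design it factorizes. With $t=\lambda/(2\sigma\sqrt{n-1})$, its integral over $y$ is

$$\Big\{\int_{|z|\le t}\phi(z)\,dz+\int_{|z|>t}\frac t2e^{-t|z|+t^2/2}dz\Big\}^p=\{2\Phi(t)-1+e^{-t^2/2}\}^p.$$

For fixed $0<t<\infty$ this grows exponentially in $p$. The excess mass rewards selecting variables even when there is no signal.

**Proposition 4.1** *Suppose that $X'X=(n-1)I_p$, $\mu=0$ and $p/n\to\rho\in(0,1]$. There is a constant $c>0$ such that, with probability tending to one, every $\lambda$ with $\mathrm{CML}(\lambda)\le\inf\mathrm{CML}+1$ satisfies*

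$$|\hat\gamma_\lambda|\ge cn\qquad\text{and}\qquad\|\hat\mu_\lambda-\mu\|^2\ge cn\sigma^2.$$

In the same setting, Theorem 5.1 below shows that the maximum likelihood fit in $\mathcal C_{\rm one}$ has squared error $O_P(\sigma^2\ln n)$ for any grid of polynomial size.

## 5 Accuracy of the Maximum Likelihood Choice

We return to an arbitrary design and mean. The change of variables behind (1.4) shows that the noise absorbed by the LASSO is controlled like a chi-square variable with $k_\lambda$ degrees of freedom, however many models were searched.

**Lemma 5.1** *Fix $\lambda$. Let $D_\lambda=\hat\mu_\lambda(Y)-\hat\mu_\lambda(\mu)$ and $Z_\lambda=\epsilon'D_\lambda/\sigma^2$. Then $\|D_\lambda\|^2\le\sigma^2Z_\lambda$, and*

$$E\big[(1-2t)^{k_\lambda/2}e^{tZ_\lambda}\big]\le1\qquad\text{for all }t<1/2. \tag{5.1}$$

Differentiating (5.1) at $t=0$ recovers the degrees of freedom formula $EZ_\lambda=Ek_\lambda$ of Zou, Hastie and Tibshirani (2007). Bellec and Zhang (2021) studied the corresponding second moments.

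We measure the error of an estimate $\hat\mu$ by

$$\mathcal L(\hat\mu)=n\ln\Big(1+\frac{\|\hat\mu-\mu\|^2}{n\sigma^2}\Big).$$

This is twice the smallest Kullback–Leibler divergence from (1.1) to a distribution $N_n(\hat\mu,s^2I)$. It is asymptotically equivalent to $\|\hat\mu-\mu\|^2/\sigma^2$ when either quantity is $o(n)$.

**Theorem 5.1** *There are universal constants $c,C>0$ with the following property. Assume (1.1) with arbitrary $X$, $\mu$ and $\sigma$. Let $\Lambda$ be a nonrandom grid of $N$ points, let $1\le d\le N$ and $0<\delta<1$, and suppose that*

$$\xi=d\ln(11nN/\delta)\le cn.$$

*Let $\mathcal C$ be a class of weights on $\Lambda\cup\{\infty\}$, possibly depending on $Y$. Suppose that each $\nu\in\mathcal C$ charges at most $d$ points of $\Lambda$ and has $\mathrm{rank}\,H_\nu\le n/4$. Let $\hat\nu$ minimize $V$ over $\mathcal C$, and put $R^*=\inf_{\mathcal C}R(\nu)$. Then, with probability at least $1-\delta$,*

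- *(i) $\sqrt{\mathcal L(\hat\mu_{\hat\nu})}\le\sqrt{R^*}+C\sqrt\xi$;*
- *(ii) the variance estimate $\hat\sigma^2=V(\hat\nu)$ satisfies $-C\xi\le n\ln(n\hat\sigma^2/\|\epsilon\|^2)\le(\sqrt{R^*}+C\sqrt\xi)^2$;*
- *(iii) $\mathrm{pen}(\hat\nu)\le C(R^*+\xi)$.*

The quantity $R^*$ plays the part of the index of resolvability of Barron and Cover (1991). Part (ii) shows that if $\delta\to0$ and $R^*+\xi=o_P(\sqrt n)$, then $\sqrt n(\hat\sigma^2/\sigma^2-1)$ tends to $N(0,2)$, as it would if $\mu$ were known. Part (iii) controls the selected model. In $\mathcal C_{\rm one}$ it bounds $k_{\hat\lambda}\ln(1/\hat\omega)$ by a multiple of $R^*+\xi$ whenever $\hat\omega\le1/2$.

We now compare the two procedures of Section 3 with the ordinary LASSO. Write $\ln_+$ for the positive part of the logarithm.

**Corollary 5.1** *In Theorem 5.1, take $\mathcal C=\mathcal C_{\rm one}$ and $d=1$. With probability at least $1-\delta$,*

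$$\sqrt{\mathcal L(\hat\mu_{\hat\nu})}\le\min_{\lambda\in\Lambda:\,k_\lambda\le n/4}\Bigg\{\frac{\|\hat\mu_\lambda-\mu\|}{\sigma}+\sqrt{k_\lambda\Big(1+\ln_+\frac{\|\mu\|^2}{k_\lambda\sigma^2}\Big)}\Bigg\}+C\sqrt\xi,$$

*where the square root inside the braces is zero if $k_\lambda=0$.*

The grid enters only through $\ln N$, so it can be very fine and cover a very wide range of scales.

Suppose, for example, that $\|\mu\|^2=O(n\sigma^2)$ and $N$ is polynomial in $n$. Suppose also that some grid point has $\|\hat\mu_\lambda-\mu\|^2/\sigma^2$ of larger order than $(k_\lambda+1)\ln n$ and of smaller order than $n$. Then the maximum likelihood fit has at most $1+o_P(1)$ times its squared error. No condition on $p$ or on the correlations is needed.

With a single fit, one very large coefficient raises the price of every variable. Averaging along the path avoids this.

**Corollary 5.2** *In Theorem 5.1, take $\mathcal C=\mathcal C_{\rm path}$ and $d=N$. With probability at least $1-\delta$, the following holds for every $0<\eta\le1/4$ and every sequence $\lambda_0<\dots<\lambda_J$ in $\Lambda_0$ with $\lambda_{j+1}\le2\lambda_j$ and $\hat\mu_{\lambda_J}=0$:*

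$$\sqrt{\mathcal L(\hat\mu_{\hat\nu})}\le(1+2\eta)\frac{\|\hat\mu_{\lambda_0}-\mu\|}{\sigma}+C\sqrt{\ln(1/\eta)\sum_{j}k_{\lambda_j}}+C\sqrt\xi.$$

For a dyadic sequence under orthogonal design, each variable contributes to the sum roughly the logarithm of its own size relative to the threshold.

## 6 Summary

The LASSO path defines an exact likelihood for the tuning parameter and the error variance. It needs no summation over models and no unknown normalizing constant. Under orthogonal design it contains the marginal likelihood that CML was meant to replace. For every design, maximizing it over a fixed grid and models of dimension at most $n/4$ gives an oracle inequality free of $p$.

For correlated designs we do not claim that the family contains the Bayesian marginal likelihood. The accuracy results use normal errors, their constants have not been optimized, and they do not cover maximization over a continuum of tuning parameters. We have not studied the method numerically.

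## Appendix A – Proof of Theorem 2.1

*Proof.* Put $T(y)=y-\hat\mu_\nu(y)=\int r_\lambda(y)\,\nu(d\lambda)$. This map is 1-Lipschitz. Choose $a>0$ so that, for every $\lambda$, the set $K_\lambda$ contains the centered ball of radius $a\lambda$.

Let $y\ne\tilde y$. By (2.1), $\{r_\lambda(y)-r_\lambda(\tilde y)\}'(y-\tilde y)\ge0$ for all $\lambda$. This quantity equals $\|y-\tilde y\|^2$ when $a\lambda\ge\max(\|y\|,\|\tilde y\|)$, and a proper weight charges this range. Hence $T(y)\ne T(\tilde y)$.

The projection $r_\lambda$ is the gradient of the convex function

$$\Psi_\lambda(y)=\max_{v\in K_\lambda}(v'y-\|v\|^2/2),$$

so $T$ is the gradient of $\Psi=\int\Psi_\lambda\,\nu(d\lambda)$. Taking $v$ parallel to $y$ gives

$$\Psi(y)\ge\frac{\|y\|}2\int\min(\|y\|,a\lambda)\,\nu(d\lambda).$$

Since $\nu$ is proper, $\Psi(y)/\|y\|\to\infty$ as $\|y\|\to\infty$. For any $z$, the function $\Psi(y)-z'y$ therefore has a minimizer, and there $T(y)=z$. So $T$ is a bijection.

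By Fubini's theorem, for almost every $y$ the map $r_\lambda$ has derivative $I-P_\lambda(y)$ for $\nu$-almost every $\lambda$. Dominated convergence then shows that $T$ has derivative $I-H_\nu(y)$, which is nonnegative definite. For a Lipschitz bijection and any nonnegative measurable $g$,

$$\int g(T(y))\,|\det\nabla T(y)|\,dy=\int g(z)\,dz$$

(Evans and Gariepy, 1992, Section 3.3). Take $g$ to be the $N_n(0,\sigma^2I)$ density. ∎

## Appendix B – Proof of Theorem 4.1

*Proof.* Let $U=X/\sqrt{n-1}$ and $z=U'Y/\sigma$. The determinant in (4.1) is $(n-1)^{|\gamma|}$, so the coefficients are independent. The $z_i$ are therefore independent, each the sum of a standard normal variable and an independent symmetric variable whose distribution function $F_0$ satisfies

$$1-F_0(s)=\tfrac12\tilde q\,e^{-\tilde\tau s},\qquad s\ge0,$$

for some $0<\tilde q<1$ and $\tilde\tau>0$. The component $(I-UU')Y$ is normal and independent of $z$.

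Let $F_1$ be the distribution function of $z_i$, and put $u_0=\Phi^{-1}\circ F_0$ and $u=\Phi^{-1}\circ F_1$. The function $u$ is smooth, odd and onto $\mathbb R$, with $u'>0$. We show in four steps that it is concave on $[0,\infty)$.

(i) *We have $u'<1$, and $u(z)=o(z)$ as $z\to\infty$.* For a standard normal $W$,

$$F_1(z)=EF_0(z+W),\qquad F_1'(z)=E[WF_0(z+W)].$$

Among functions of $W$ with values in $[0,1]$ and mean $F_1(z)$, the covariance with $W$ is uniquely maximized by the indicator of a half-line. The maximum is $\phi(u(z))$. Hence $u'=F_1'/\phi(u)<1$. Also $1-F_1(z)\ge\{1-F_0(z)\}/2$, so $u(z)=O(\sqrt z)$.

(ii) *For $a\ge0$ and $0<b<1$, the function $u(z)-a-bz$ changes sign at most three times.* The function $-\ln(1-\Phi)$ is increasing and convex, and its composition with $u_0$ is affine on $(0,\infty)$. So $u_0$ is positive and concave there, and by symmetry it is negative and convex on $(-\infty,0)$. Let

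$$v(s)=u_0(s)-\frac{a+bs}{\sqrt{1-b^2}}.$$

On $(0,\infty)$ it is concave, so its signs form a subsequence of $(-,+,-)$. On $(-\infty,0)$ it is convex with a negative limit at zero, so its signs form a subsequence of $(+,-)$. Hence

$$F_0(s)-\Phi\big((a+bs)/\sqrt{1-b^2}\big)$$

changes sign at most three times. Its convolution with $\phi$ is $F_1(z)-\Phi(a+bz)$. Convolving a bounded function with $\phi$ cannot increase its number of sign changes (Karlin, 1968, Chapter 5), and the claim follows.

(iii) *The ratio $u(z)/z$ is nonincreasing on $(0,\infty)$.* Otherwise there are $0<z_1<z_2$ and $0<b<1$ with $u(z_1)<bz_1$ and $u(z_2)>bz_2$. By (i), $u(z)-bz$ is negative for large $z$. It thus changes sign twice on the positive axis and, being odd, twice on the negative axis. This contradicts (ii).

(iv) *The function $u$ is concave on $[0,\infty)$.* Otherwise there are $0<z_1<z_2<z_3$ such that $u(z_2)$ lies strictly below the chord $a+bz$ through the other two points. By (i), $0<b<1$. By (iii), $a\ge0$. If $a=0$, then (iii) would make $u$ linear on $[z_1,z_3]$, so $a>0$. Decrease $a$ slightly. The signs of $u(z)-a-bz$ at $0,z_1,z_2,z_3$ and at large $z$ are then $-,+,-,+,-$. This again contradicts (ii).

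Index the path by $t=\lambda/(2\sigma\sqrt{n-1})$. Under orthogonal design,

$$r_\lambda(Y)=(I-UU')Y+\sigma U\big(\mathrm{sign}(z_i)\min(|z_i|,t)\big)_{i\le p}.$$

By (i) and (iv), the formula $\nu((t,\infty))=u'(t)$ defines a probability measure on $[0,\infty)$, with an atom $1-u'(0)$ at zero. For $z\ge0$,

$$\int\min(z,t)\,\nu(dt)=u(z).$$

Letting $z\to\infty$ shows that $\nu$ is proper. Moreover,

$$Y-\hat\mu_\nu=(I-UU')Y+\sigma U(u(z_i))_{i\le p},\qquad\det(I-H_\nu)=\prod_iu'(z_i)$$

almost everywhere. Since $\phi(u)u'=F_1'$, substitution in (2.2) gives the marginal density of $Y$. ∎

## Appendix C – Proof of Proposition 4.1

*Proof.* Rescaling $Y$ and $\lambda$ changes (1.3) by a constant, so take $\sigma=1$. With $z$ and $t$ as in Appendix B,

$$\mathrm{CML}=(n+k)\Big[\ln\frac h{n+k}+1\Big]-k\ln\frac{\pi t^2}2,$$

where $k=\#\{i:|z_i|>t\}$ and $h=\|Y\|^2-\sum(|z_i|-t)_+^2$. The first term is at most $h\le\|Y\|^2$. At $t=2$, the law of large numbers gives

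$$\mathrm{CML}/n\le1-2c_0+o_P(1),\qquad c_0=\rho\{1-\Phi(2)\}\ln2\pi.$$

For $M\ge1$, let $e_M=\sum z_i^2I(|z_i|>M)$. For every $t\ge M$, the three quantities $k$, $k\ln(\pi t^2/2)$ and $\|Y\|^2-h$ lie in $[0,e_M]$. The limit in probability of $e_M/n$ tends to zero as $M\to\infty$. We can therefore fix $M$ so that, with probability tending to one, $\mathrm{CML}/n\ge1-c_0$ for all $t\ge M$.

Any $\lambda$ as in the proposition then has $t<M$. Consequently

$$k\ge\#\{i:|z_i|>M\},\qquad\|\hat\mu_\lambda\|^2\ge\sum(|z_i|-M)_+^2.$$

Both right-hand sides, divided by $n$, have positive limits. ∎

## Appendix D – Proofs of Lemma 5.1 and Theorem 5.1

By rescaling, we take $\sigma=1$ in this appendix and the next. The letter $C$ denotes a universal constant that may change from line to line.

*Proof of Lemma 5.1.* The first claim is (2.1) with $y=Y$ and $\tilde y=\mu$.

For $b>0$, consider the map $y\mapsto r_\lambda(y)+b\hat\mu_\lambda(y)$. The vector $\hat\mu_\lambda(y)$ lies in the normal cone of $K_\lambda$ at $r_\lambda(y)$, so the image has the same projection as $y$. The map is therefore a Lipschitz bijection, with inverse obtained by replacing $b$ by $1/b$. Its Jacobian is $b^{k_\lambda}$ almost everywhere. The same holds for its translate

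$$y\mapsto y-\mu+(b-1)\{\hat\mu_\lambda(y)-\hat\mu_\lambda(\mu)\}.$$

Changing variables in the standard normal integral gives

$$1=E\Big[b^{k_\lambda}\exp\Big\{-(b-1)Z_\lambda-\frac{(b-1)^2}2\|D_\lambda\|^2\Big\}\Big]\ge E\Big[b^{k_\lambda}\exp\Big\{-\frac{b^2-1}2Z_\lambda\Big\}\Big].$$

Take $b=\sqrt{1-2t}$. ∎

*Proof of Theorem 5.1.* Put $x=\ln(11nN/\delta)$, so that $\xi=dx$ and $x\ge1$. Write $S=\|\epsilon\|^2$ and $e_\lambda=ED_\lambda$. For a set $B$ of $d$ grid points, let $\Pi_B$ be the projection onto the span of $\mu$ and $\{E\hat\mu_\lambda:\lambda\in B\}$.

**Step 1: an event of high probability.** We claim that the following hold together with probability at least $1-\delta$:

- (a) $|Z_\lambda-k_\lambda|\le2\sqrt{k_\lambda x}+2x$ for all $\lambda\in\Lambda$;
- (b) $|\epsilon'e_\lambda|\le\sqrt{2x}\,\|e_\lambda\|$ and $\|e_\lambda\|\le\|D_\lambda\|+\sqrt{2x}$ for all $\lambda\in\Lambda$;
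- (c) $\|\Pi_B\epsilon\|\le3\sqrt\xi$ and $\|\Pi_B(D_\lambda-e_\lambda)\|\le3\sqrt\xi$ for all $B$ and all $\lambda\in B$;
- (d) $|S-n|\le2\sqrt{nx}+2x$.

By (5.1), $E[I(k_\lambda=j)e^{tZ_\lambda}]$ is at most the moment generating function of $\chi_j^2$. The Chernoff bounds for that distribution (Laurent and Massart, 2000, Lemma 1) give

$$P\big(k_\lambda=j,\ |Z_\lambda-j|>2\sqrt{jx}+2x\big)\le2e^{-x}.$$

So (a) fails with probability at most $2(n+1)Ne^{-x}$. Likewise, (d) fails with probability at most $2e^{-x}$.

A 1-Lipschitz function of $\epsilon$ has variance at most one, and exceeds its mean by more than $\sqrt{2s}$ with probability at most $e^{-s}$ (Boucheron, Lugosi and Massart, 2013). Since $\|e_\lambda\|\le E\|D_\lambda\|$, (b) fails with probability at most $3Ne^{-x}$.

Each norm in (c) is 1-Lipschitz. The variance bound, applied to each coordinate, shows that its mean is at most $\sqrt{d+1}\le\sqrt{2\xi}$. So (c) fails with probability at most $\binom Nd(d+1)e^{-dx}\le2Ne^{-x}$. The four bounds sum to at most $\delta$.

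From now on we work on this event. For $c$ small, (d) gives $|S/n-1|\le4\sqrt{x/n}\le1/2$. By (a) and Lemma 5.1,

$$\|D_\lambda\|\le\sqrt{k_\lambda}+\sqrt{2x}. \tag{D.1}$$

**Step 2: the residual sum of squares.** Fix $\nu\in\mathcal C$, supported on $B\cup\{\infty\}$. Put

$$L=\|\hat\mu_\nu-\mu\|^2,\qquad t_1=\mathrm{tr}H_\nu,\qquad t_2=\mathrm{tr}H_\nu^2.$$

Decompose

$$\hat\mu_\nu-\mu=\sum_{\lambda\in B}\nu_\lambda(D_\lambda-e_\lambda)+m,\qquad m=\sum_{\lambda\in B}\nu_\lambda E\hat\mu_\lambda-\mu.$$

Since $m=\Pi_Bm$, (c) gives $\|m\|\le\sqrt L+3\sqrt\xi$, and hence $|\epsilon'm|\le3\sqrt{\xi L}+9\xi$. By (a), (b) and (D.1),

$$|\epsilon'(D_\lambda-e_\lambda)-k_\lambda|\le4\sqrt{k_\lambda x}+6x.$$

The product of two projections has nonnegative trace, so $t_2\ge\sum\nu_\lambda^2k_\lambda$. Thus $\sum\nu_\lambda\sqrt{k_\lambda}\le\sqrt{dt_2}$. Combining these bounds, $\mathrm{RSS}=\|Y-\hat\mu_\nu\|^2$ satisfies

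$$|\mathrm{RSS}-(S+L-2t_1)|\le8\sqrt{\xi t_2}+6\sqrt{\xi L}+30\xi. \tag{D.2}$$

**Step 3: an upper bound for $V$.** We may assume that $\mathrm{pen}(\nu)$ is finite. By definition,

$$nV(\nu)=\mathrm{RSS}\cdot\exp[\{2t_1+\mathrm{pen}(\nu)\}/n].$$

We use $n\ln(\mathrm{RSS}/n)\le\mathrm{RSS}-n$, the bound $S-n-n\ln(S/n)\le16x$, and $L+t_2\le R(\nu)$. Then (D.2) gives

$$n\ln\frac{nV(\nu)}S\le R(\nu)+10\sqrt{\xi R(\nu)}+46\xi\le\big(\sqrt{R(\nu)}+7\sqrt\xi\big)^2. \tag{D.3}$$

**Step 4: a lower bound for $V$.** Put $a=2t_1/n$ and $b=t_2/n$. The rank condition gives $a\le1/2$ and $b\le1/4$, and by the Cauchy–Schwarz inequality it also gives $a^2\le b$. Since $1-a+a^2/2\ge5/8$,

$$e^{-a-b}\le\Big(1-a+\frac{a^2}2\Big)\Big(1-\frac{7b}8\Big)\le1-a-\frac{3b}{64}\equiv Q,$$

and $1/3\le Q\le1$. Using $2t_1\le\sqrt{nt_2}$ and the bound on $S/n$,

$$SQ\le S-2t_1+4\sqrt{xt_2}-\frac{3t_2}{128}.$$

Let $L_0=(\sqrt L-3\sqrt\xi)^2$. Subtract the last display from the lower bound on RSS in (D.2), and use $12\sqrt{\xi t_2}\le t_2/64+C\xi$. This yields

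$$\mathrm{RSS}-SQ\ge L_0+\frac{t_2}{128}-C\xi.$$

Dividing by $Q$, we obtain

$$nV(\nu)\ge e^{\{\mathrm{pen}(\nu)-t_2\}/n}\Big(S+L_0+\frac{t_2}{128}-C\xi\Big). \tag{D.4}$$

We take $c$ so small that the term $C\xi$ here is at most $S/2$.

**Step 5: conclusion.** Let $W=(\sqrt{R^*}+7\sqrt\xi)^2$. By (D.3) and the definition of $\hat\nu$, we have $nV(\hat\nu)\le Se^{W/n}$. By (D.4), $nV(\hat\nu)\ge S-C\xi$. These two bounds prove (ii).

Now let $L$, $L_0$ and $t_2$ refer to $\hat\nu$. Taking logarithms in (D.4), and using $t_2\le n/4$ and $t_2\le\mathrm{pen}(\hat\nu)$,

$$W\ge\mathrm{pen}(\hat\nu)-t_2+\frac{t_2}{384}-C\xi\ge\frac{\mathrm{pen}(\hat\nu)}{384}-C\xi.$$

This proves (iii).

Finally, (D.4) gives $L_0\le S(e^{W/n}-1)+C\xi$, so that

$$1+\frac{L_0}n\le e^{W/n}\Big\{1+4\sqrt{x/n}\,(1-e^{-W/n})+\frac{C\xi}n\Big\}.$$

Since $1-e^{-s}\le\sqrt s$,

$$n\ln(1+L_0/n)\le W+4\sqrt{xW}+C\xi.$$

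The function $s\mapsto\{n\ln(1+s^2/n)\}^{1/2}$ is increasing and 1-Lipschitz on $[0,\infty)$, as follows from $\ln(1+v)\ge v/(1+v)$. Together with $\sqrt L\le\sqrt{L_0}+3\sqrt\xi$, this proves (i). ∎

## Appendix E – Proofs of Corollaries 5.1 and 5.2

In both cases we bound $R^*$ by exhibiting one weight, and then apply Theorem 5.1(i).

*Proof of Corollary 5.1.* If $k_\lambda=0$ or $\mu=0$, use $\delta_\infty$. Otherwise take $\nu=(1-\omega)\delta_\lambda+\omega\delta_\infty$ with $\omega=\min(1,\sqrt{k_\lambda}/\|\mu\|)$. Then

$$\|\hat\mu_\nu-\mu\|\le\|\hat\mu_\lambda-\mu\|+\sqrt{k_\lambda},\qquad\mathrm{pen}(\nu)\le-2k_\lambda\ln\omega=k_\lambda\ln_+\frac{\|\mu\|^2}{k_\lambda}.$$

The triangle inequality in the plane gives the required bound on $\sqrt{R(\nu)}$. ∎

*Proof of Corollary 5.2.* We use the subscript $j$ for $\lambda_j$. Give $\lambda_j$ the mass $\nu_j=(1-\eta)\eta^j$ for $j<J$, and give $\infty$ the mass $\nu_J=\eta^J$. The fits at $\lambda_J$ and at $\infty$ are both zero.

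We first bound the loss. The vector $r_\lambda(s\mu)$ minimizes $\|v\|^2/2-s\mu'v$ over $K_\lambda$. Comparing two values of $s>0$ shows that $\mu'r_\lambda(s\mu)$, and then $\|r_\lambda(s\mu)\|$, are nondecreasing in $s$. Since $r_{t\lambda}(\mu)=t\,r_\lambda(\mu/t)$, it follows that $\|r_j(\mu)\|\le2^j\|r_0(\mu)\|$. Therefore

$$\|\hat\mu_j-\mu\|\le\|D_j\|+2^j\big(\|\hat\mu_0-\mu\|+\|D_0\|\big).$$

Also $\sum_j\nu_j2^j\le(1-\eta)/(1-2\eta)\le1+2\eta$. By (D.1),

$$\|\hat\mu_\nu-\mu\|\le(1+2\eta)\|\hat\mu_0-\mu\|+C\max_j\sqrt{k_j}+C\sqrt x. \tag{E.1}$$

We next bound the determinant. Define $M_J=I$ and

$$M_j=(1-\eta)(I-P_j)+\eta M_{j+1}.$$

Then $M_0=I-H_\nu$, and every $M_j$ has its eigenvalues in $(0,1]$. The matrix $M_{j+1}^{-1/2}(I-P_j)M_{j+1}^{-1/2}$ has $k_j$ zero eigenvalues. Its other eigenvalues are the nonzero eigenvalues of $(I-P_j)M_{j+1}^{-1}(I-P_j)$, so they are at least one. Hence $\det M_j\ge\eta^{k_j}\det M_{j+1}$, and

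$$\mathrm{pen}(\nu)\le2\ln(1/\eta)\sum_jk_j.$$

Combining this with (E.1) completes the proof. ∎
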